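\documentclass{article}

\usepackage{amsthm,amssymb,amsmath,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\bitvote}{\textsf{BitVote}\xspace}
\newcommand{\bptree}{\textsf{BPTree}\xspace}
\newcommand{\countsketch}{\textsf{CountSketch}\xspace}
\newcommand{\countsieve}{\textsf{CountSieve}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{BitVote: a short proof that $\ell_2$ heavy hitters\\ need only constant memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $\ell_2$ heavy hitters problem one reads a stream of items with frequency vector $f$ and must report those whose frequency is at least $\eps\|f\|_2$.
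Braverman, Chestnut, Ivkin, Nelson, Wang and Woodruff proved that in insertion-only streams this can be done, with failure probability $\delta$, in $O(\eps^{-2}\log\frac1{\eps\delta})$ words and $O(\log\frac1{\eps\delta})$ time per update.
We give a simpler proof of their theorem, with the same guarantees and the same space, update and retrieval bounds.
Its core is a voting procedure that finds one dominant item using one hash function, one candidate and two signed counters.
The procedure never estimates $\|f\|_2$, so the second moment tracker of the original proof is not needed.
The analysis consists of a fourth moment inequality, proved by a short induction, one union bound, and a deterministic invariant.
\end{abstract}

\section{Introduction}

A streaming algorithm makes a single pass over a list $p_1,\ldots,p_m\in[n]$ with far too little memory to store it.
One of the first things to ask of such an algorithm is which items were frequent.
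Write $f_i$ for the number of occurrences of $i$.
The $\ell_1$ guarantee asks for all items with $f_i\ge\eps m$, and the $\ell_2$ guarantee asks for all items with $f_i\ge\eps\|f\|_2$.
The second is much more demanding.
It requires, for instance, noticing an item that occurs $\sqrt n$ times among $n$ items that occur once each.

Braverman, Chestnut, Ivkin, Nelson, Wang and Woodruff~\cite{BPTree} showed that, for constant $\eps$, a constant number of machine words is nevertheless enough.
This paper gives a simpler algorithm with a short proof.

\subsection{Previous work}

The majority algorithm of Boyer and Moore~\cite{BM} holds a candidate and replaces it when it is outvoted.
Misra and Gries~\cite{MG} extended it to the $\ell_1$ guarantee in $O(1/\eps)$ words.
For the $\ell_2$ guarantee, \countsketch~\cite{CCF} uses $O(\eps^{-2}\log n)$ words.
\countsieve~\cite{BCIW} lowered this to $O(\eps^{-2}\log\eps^{-1}\log\log n)$ in insertion-only streams.
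It introduced two ideas that we use: the bits of a heavy item can be learned one after another, and a randomly signed counter is likely to stay within $O(\|f\|_2)$ of zero for the whole stream.

\bptree~\cite{BPTree} removed the factor $\log\log n$ and is the closest work to ours.
Its central idea, related to adaptive sparse recovery~\cite{IPW}, is that each learned bit eliminates half of the competing items, so successive bits can be learned with geometrically shrinking thresholds.
Its proof has five parts:
\begin{enumerate}\itemsep0pt
\item a supremum bound for $4$-wise independent signs, by chaining over nets;
\item a procedure that finds one dominant item when given an estimate of $\|f\|_2$;
\item a tracker for $\|f\|_2^2$, analyzed by a second chaining argument that uses the Hanson--Wright inequality and $8$-wise independence (an appendix gives an alternative analysis);
\item a wrapper that runs two staggered copies of the procedure, starts a new one whenever the tracker doubles, and argues that one copy sees a suitable substream;
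\item a reduction from many heavy hitters to one, by hashing into buckets.
\end{enumerate}
We know of no other proof of the theorem.
Later sampling algorithms save the factor $\log\eps^{-1}$, but they assume that the order of the stream is wholly or partly random~\cite{BGW,VY}.

Narayanan~\cite{Nar} extended the supremum bound to fourth and higher moments, again using nets.
Inequalities of this kind are classical in probability.
The one we need is, up to its constant, a case of a theorem of M\'oricz~\cite{Mor}, and we prove it by the bisection argument used there.
Zwick~\cite{Zwi} recently used such an inequality to simplify the analysis of linear probing.

\subsection{Our contributions}

We prove the main theorem of~\cite{BPTree} in full, including its tail guarantee and its time bounds; the statement is Theorem~\ref{thm:main}.
Parts 2, 3 and 4 above are replaced by a single loop, \bitvote (Algorithm~\ref{alg:vote}), whose analysis is one union bound (Lemma~\ref{lem:noise}) and one deterministic argument (Lemma~\ref{lem:det}).
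Part 1 becomes an induction on the length of the stream.
Part 5 is kept, and we spell out how it meets the retrieval time.

Shrinking thresholds, restarts at doubling scales and the reduction by hashing all come from~\cite{BPTree} and its predecessors.
What is new is the way \bitvote chooses its scale, updates its candidate and stops, together with the analysis these choices allow.
The tracking theorem of~\cite{BPTree} is a separate result, which we neither use nor reprove.
The constants improve as well: \bitvote finds a $5000$-heavy hitter with probability $0.9$, where the corresponding subroutine in~\cite{BPTree} is shown to find a $(12\cdot380{,}000)$-heavy hitter with probability $0.6$.

\subsection{Overview of approach}

Suppose that one item $H$ dominates the stream, and give every item a random string of signs as its label.
We hold a candidate $a$.
In round $r$, the items whose labels begin with the same $r$ signs as that of $a$ vote for or against its next sign.
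The round ends when the margin reaches a threshold.
If $a$ loses, the last voter takes its place.
The votes of items other than $H$ nearly cancel, so each round makes the candidate agree with $H$ in one more place.
Four observations keep the proof short.

\emph{The heavy hitter can serve as the clock.}
Up to sign and a small error, a single signed counter equals the number of occurrences of $H$ so far.
We restart the rounds with doubled thresholds whenever this counter doubles.
No norm has to be tracked.

\emph{The heavy hitter never loses a vote.}
Once the thresholds exceed the noise, $H$ cannot be replaced.
We therefore keep the candidate across restarts, and one copy of the procedure suffices.

\emph{One hash function supplies both the sieve and the signs.}
Given the label of $H$, the vote of any other item in round $r$ has mean zero and is nonzero with probability $2^{-r}$.
We bound the sums of these votes over all intervals at once.
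The signs never need refreshing, and it does not matter that rounds start and end at random times.

\emph{Noise smaller than one is zero.}
When the threshold has fallen to $1$, the noise bound itself says that no item but $H$ can still vote, so the candidate is $H$.
This replaces the separate arguments about label collisions and about having enough occurrences of $H$ to finish a prescribed number of rounds.

\section{Preliminaries}\label{sec:prelim}

The stream $p_1,\ldots,p_m\in[n]$ is fixed in advance.
The frequency vector of its first $t$ items is $f^{(t)}$, and $f=f^{(m)}$.
For an interval $I\subseteq[m]$, let $f_i(I)$ count the times $t\in I$ with $p_t=i$.
As in~\cite{BPTree}, an item $H$ of the stream is an \emph{$\alpha$-heavy hitter} if $f_H^2\ge\alpha^2\sum_{i\ne H}f_i^2$.
The vector $f_{\tail(x)}$ is $f$ with its $\lceil x\rceil$ largest entries set to zero.
An estimate $\tilde f_i$ satisfies the \emph{$(\eps,1/\eps^2)$-tail guarantee} if $|\tilde f_i-f_i|\le\eps\|f_{\tail(1/\eps^2)}\|_2$.
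We take $0<\eps\le1$ and $0<\delta\le1/2$, as is implicit in a bound of the form $O(\eps^{-2}\log\frac1{\eps\delta})$.

A word has $w\ge\log_2\max\{n,m\}$ bits and can hold a memory address.
Arithmetic and bitwise operations on words take constant time.
For constant $\ell$, an $\ell$-wise independent function from $[n]$ to uniform strings of $O(w)$ bits can be stored in $O(1)$ words and evaluated in $O(1)$ time~\cite{Die}; Appendix~\ref{app:hash} recalls why.

The final reduction uses two standard sketches.
Both are queried only after the stream has ended.
Let $0<\eta\le1$ and $0<\gamma\le1/2$.
\begin{itemize}
\item \countsketch~\cite{CCF} takes $O(\eta^{-2}\log\gamma^{-1})$ words and $O(\log\gamma^{-1})$ time per update or query.
For each fixed $i$, with probability at least $1-\gamma$ its estimate satisfies $|\tilde f_i-f_i|\le\eta\|f_{\tail(1/\eta^2)}\|_2$.
\item The AMS sketch~\cite{AMS} takes $O(\log\gamma^{-1})$ words and $O(\log\gamma^{-1})$ time per update or query.
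With probability at least $1-\gamma$ its estimate $\Lambda$ satisfies $0.95\|f\|_2\le\Lambda\le1.05\|f\|_2$.
\end{itemize}

\section{Algorithm and analysis}

Section~\ref{sec:desc} defines \bitvote and states the maximal inequality, which Section~\ref{sec:max} proves.
Section~\ref{sec:single} shows that \bitvote finds a dominant item, and Section~\ref{sec:complete} deduces the main theorem.

\subsection{Description of the algorithm}\label{sec:desc}

Each item $i$ receives a label $h(i)=(h_0(i),\ldots,h_{5w}(i))\in\{-1,1\}^{5w+1}$.
The labels are uniform and $5$-wise independent.
Write $i\sim_r j$ if $h_s(i)=h_s(j)$ for all $s<r$.
This is an equivalence relation, and $i\sim_0j$ always holds.
The \emph{vote} of $j$ on $i$ in round $r$ is
\[
v_r(i,j)\coloneqq
\begin{cases}
h_r(i)\,h_r(j)&\text{if }i\sim_r j,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{algorithm}[ht]
\begin{algorithmic}
\Procedure{\bitvote}{$p_1,\ldots,p_m$}
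  \State Sample $h$; set $a\gets p_1$ and $k,r,X,S\gets0$
  \For{$t=1,\ldots,m$}
    \If{$r<5k$}
      \State $X\gets X+v_r(a,p_t)$
      \If{$|X|=2^{k-\floor{r/5}}$} \Comment{round $r$ is complete}
        \State \textbf{if} $X<0$ \textbf{then} $a\gets p_t$
        \State $r\gets r+1$, $X\gets0$
      \EndIf
    \EndIf
    \State $S\gets S+h_0(p_t)$
    \If{$|S|=50\cdot2^k$} \Comment{phase $k$ is complete}
      \State $k\gets k+1$, $r\gets0$, $X\gets0$
    \EndIf
  \EndFor
  \State \Return $a$
\EndProcedure
\end{algorithmic}
\caption{Find a dominant item.}\label{alg:vote}
\end{algorithm}

Algorithm~\ref{alg:vote} divides the stream into \emph{phases} $k=0,1,\ldots$ according to the clock $S$, which is never reset.
Phase $k$ runs \emph{rounds} $r=0,\ldots,5k-1$ for as long as it lasts, with a threshold that starts at $2^k$ and halves every five rounds.
The candidate $a$ is always an item that occurs in the stream.

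Since $|S|\le m$, we always have $k\le w$, so the labels are long enough.
A vote is computed from two labels with an exclusive or and a mask.
Hence \bitvote uses $O(1)$ words and $O(1)$ time per update on every stream.

The probabilistic input to the analysis is the following inequality.

\begin{theorem}\label{thm:max}
Let $(Y_i)$ be $4$-wise independent random variables with values in $\{-1,0,1\}$, with $\E Y_i=0$ and $\Pr(Y_i\ne0)\le q\le1$.
For every stream $p_1,\ldots,p_m$ with frequency vector $f$,
\[
\E\max_{0\le t\le m}(Y_{p_1}+\cdots+Y_{p_t})^4\le9^4q\,\|f\|_2^4 .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:max}}\label{sec:max}

\begin{proof}
For a fixed vector $x$, expanding the fourth power gives
\begin{equation}\label{eq:four}
\E\langle Y,x\rangle^4\le q\sum_ix_i^4+3q^2\sum_{i\ne j}x_i^2x_j^2\le3q\|x\|_2^4 .
\end{equation}
We use induction on $m$, the case $m=0$ being trivial.
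Let $c\ge1$ be the first time with $\|f^{(c)}\|_2^2>\frac12\|f\|_2^2$.
The streams $p_1,\ldots,p_{c-1}$ and $p_{c+1},\ldots,p_m$ are both shorter than $m$, and both have frequency vectors of squared norm at most $\frac12\|f\|_2^2$.
For the first this is the choice of $c$.
For the second, $f^{(c)}$ and $f-f^{(c)}$ are nonnegative, so $\|f-f^{(c)}\|_2^2\le\|f\|_2^2-\|f^{(c)}\|_2^2$.

Let $M$, $M_1$ and $M_2$ be the largest absolute partial sums for the whole stream and for these two streams.
Then
\[
M\le|\langle Y,f^{(c)}\rangle|+\max\{M_1,M_2\},
\]
and by induction $\E\max\{M_1,M_2\}^4\le\E M_1^4+\E M_2^4\le\frac12\cdot9^4q\|f\|_2^4$.
The triangle inequality in $L^4$ and~\eqref{eq:four} now give
\[
(\E M^4)^{1/4}\le\bigl(3^{1/4}+9\cdot2^{-1/4}\bigr)q^{1/4}\|f\|_2\le9q^{1/4}\|f\|_2 .\qedhere
\]
\end{proof}

\subsection{Identifying a single heavy hitter}\label{sec:single}

Fix an item $H$ and let $\nu\coloneqq(\sum_{i\ne H}f_i^2)^{1/2}$.
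Since $v_r(H,H)=1$, every interval $I\subseteq[m]$ satisfies
\begin{equation}\label{eq:split}
\sum_{t\in I}v_r(H,p_t)=f_H(I)+N_r(I),
\qquad\text{where}\quad
N_r(I)\coloneqq\sum_{t\in I,\;p_t\ne H}v_r(H,p_t).
\end{equation}
The \emph{noise} $N_r(I)$ is defined by the labels and the stream, without reference to the algorithm.
For an integer $d\ge0$, let $E_d$ be the event that
\[
|N_r(I)|<2^{d-\floor{r/5}}\qquad\text{for all $0\le r\le5w$ and all intervals $I\subseteq[m]$.}
\]

\begin{lemma}\label{lem:noise}
$\Pr(E_d)\ge1-4(18\nu/2^d)^4$.
\end{lemma}

\begin{proof}
Condition on $h(H)$.
The other labels remain uniform and $4$-wise independent.
So for each $r$ the variables $Y_i=v_r(H,i)$, $i\ne H$, satisfy the hypotheses of Theorem~\ref{thm:max} with $q=2^{-r}$.
Apply it to the stream with $H$ deleted.
Each $N_r(I)$ is a difference of two partial sums, so if $|N_r(I)|\ge\tau$ for some $I$, then some partial sum is at least $\tau/2$ in absolute value.
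By Markov's inequality this has probability at most $2^{-r}(18\nu/\tau)^4$.
Take $\tau=2^{d-\floor{r/5}}$ and sum over $r$, using
\[
\sum_{r\ge0}2^{4\floor{r/5}-r}=\sum_{j\ge0}\sum_{s=0}^42^{-j-s}<4 .\qedhere
\]
\end{proof}

The next lemma involves no probability.

\begin{lemma}\label{lem:det}
If $E_d$ holds and $f_H\ge51\cdot2^d$, then \bitvote returns $H$.
\end{lemma}

\begin{proof}
\emph{Step 1: in every phase $k\ge d$, the relation $a\sim_rH$ is invariant, and a candidate equal to $H$ is never replaced.}
The relation holds at the start of a phase, where $r=0$.
Consider a round $r$ that starts with $a\sim_rH$.
Let $\tau=2^{k-\floor{r/5}}$ be its threshold and let $\sigma=h_r(a)h_r(H)$.
Then $v_r(a,p)=\sigma v_r(H,p)$ for every item $p$.
By~\eqref{eq:split} and $E_d$, when the round has read an interval $I$ we have
\begin{equation}\label{eq:round}
\sigma X=f_H(I)+N_r(I)>f_H(I)-\tau .
\end{equation}
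In particular $\sigma X>-\tau$, so the round can only be completed with $X=\sigma\tau$.
If $\sigma=1$, which includes the case $a=H$, then $a$ is kept and $a\sim_{r+1}H$.
If $\sigma=-1$, then $a$ is replaced by the item $p_t$ that moved $X$ to $-\tau$.
Its vote was $-1$, which means that $p_t\sim_ra$ and $h_r(p_t)=-h_r(a)=h_r(H)$.
Thus $p_t\sim_{r+1}H$.

\smallskip
\emph{Step 2: phase $d$ contains more than $24\cdot2^d$ occurrences of $H$.}
By~\eqref{eq:split} with $r=0$, the clock $S$ changes over an interval $I$ by $\pm(f_H(I)+N_0(I))$, and $|N_0(I)|<2^d$.
So $|S|>50\cdot2^d$ at the end of the stream.
As $S$ moves in unit steps, phases $0,\ldots,d$ are all completed.
Phase $d$ starts with $|S|\le25\cdot2^d$ and ends with $|S|=50\cdot2^d$, so its interval $I$ has $f_H(I)\ge25\cdot2^d-|N_0(I)|>24\cdot2^d$.

\smallskip
\emph{Step 3: the candidate equals $H$ by the end of phase $d$.}
Throughout a round we have $|X|\le\tau$, so by~\eqref{eq:round} a round of phase $d$, completed or not, contains fewer than $2\tau$ occurrences of $H$.
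Together the rounds of phase $d$ contain at most
\[
\sum_{r\ge0}2\cdot2^{d-\floor{r/5}}=20\cdot2^d
\]
occurrences.
By Step 2 they do not fill the phase, so $r$ reaches $5d$.
At that moment $a\sim_{5d}H$ by Step 1, and $a=p_t$ for some $t$.
If $a\ne H$, then $|N_{5d}(\{t\})|=1$.
But $d\le w$, and $E_d$ requires $|N_{5d}(\{t\})|<1$.
Hence $a=H$, and by Step 1 the candidate never changes again.
\end{proof}

\begin{lemma}[\bitvote correctness]\label{lem:single}
Let $K=5000$.
If $H$ is a $K$-heavy hitter, then \bitvote returns $H$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
If $\nu=0$, then $H$ is the only item in the stream and is returned.
Otherwise $f_H\ge K\nu\ge K$, so there is an integer $d\ge0$ with $51\cdot2^d\le f_H<102\cdot2^d$.
By Lemmas~\ref{lem:noise} and~\ref{lem:det}, the probability of failure is at most $4(18\cdot102/K)^4<0.1$.
\end{proof}

\subsection{The complete heavy hitters algorithm}\label{sec:complete}

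It remains to isolate the heavy hitters by hashing, as in~\cite{CCF,BCIW,BPTree}.
Looking up the output of every bucket in a \countsketch would exceed the retrieval bound by a logarithmic factor, so we first shorten the list by a count in the style of~\cite{BM,MG}.

\begin{theorem}[Main theorem of~\cite{BPTree}]\label{thm:main}
There is a one-pass algorithm for insertion-only streams whose output, with probability at least $1-\delta$, contains every $\eps$-heavy hitter, contains only $\frac\eps2$-heavy hitters, and gives for each of its items a frequency estimate satisfying the $(\eps,1/\eps^2)$-tail guarantee.
It uses $O(\eps^{-2}\log\frac1{\eps\delta})$ words, $O(\log\frac1{\eps\delta})$ time per update, and $O(\eps^{-2}\log\frac1{\eps\delta})$ time for retrieval.
\end{theorem}

\begin{proof}
Let $b$ be the least power of two with $b\ge100K^2/\eps^2$, and let $L=\lceil50\ln(18/(\eps^2\delta))\rceil$.
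In each of $L$ independent rows, hash the items into $b$ buckets with a pairwise independent function, and run an independent copy of \bitvote on the substream of each nonempty bucket.
Call its output the \emph{nominee} of the bucket.
Independently, maintain a \countsketch with $\eta=\eps/20$ and $\gamma=\delta/(6b)$, and an AMS sketch with $\gamma=\delta/3$.
The space and update time are as claimed.

\smallskip
\emph{Large items are nominated often.}
Let $T=\|f_{\tail(1/\eps^2)}\|_2$, and call $H$ \emph{large} if $f_H>0$ and $f_H\ge\eps T/2$.
There are at most $\lceil\eps^{-2}\rceil+4\eps^{-2}\le6\eps^{-2}$ large items.
Fix one of them, $H$, and a row.
With probability at least $1-2/(\eps^2b)$, no other item among the $\lceil\eps^{-2}\rceil$ most frequent shares the bucket of $H$.
The remaining items that collide with $H$ have expected total squared frequency at most $T^2/b$.
By Markov's inequality this total exceeds $f_H^2/K^2$ with probability at most $4K^2/(\eps^2b)\le0.04$.
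So $H$ is a $K$-heavy hitter in its bucket with probability at least $0.95$, and by Lemma~\ref{lem:single} it is nominated with probability at least $0.85$.
By Hoeffding's inequality and a union bound, every large item is nominated in at least $3L/4$ rows, except with probability $6\eps^{-2}e^{-L/50}\le\delta/3$.

\smallskip
\emph{A shortlist.}
At retrieval, go through the rows in order, keeping a list of distinct items with positive scores, initially empty.
In each row, every listed item looks at its own bucket.
If it is the nominee there, it gains a point and marks the bucket.
Otherwise it loses a point, and leaves the list if its score is now zero.
Then the nominees of the unmarked buckets join the list with one point each.
At most $bL$ points are ever awarded and no more than that are lost, so this takes $O(bL)$ time.
The \emph{shortlist} consists of the items with final score at least $L/2$.
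It has at most $2b$ members, and it includes every item nominated in at least $3L/4$ rows.

\smallskip
\emph{The output.}
Query the \countsketch for each shortlisted $i$, and output $(i,\tilde f_i)$ if $\tilde f_i\ge0.6\,\eps\Lambda$.
This also takes $O(bL)$ time.
The shortlist is independent of the \countsketch.
Hence, except with probability $2b\cdot\delta/(6b)+\delta/3=2\delta/3$, we have $0.95\|f\|_2\le\Lambda\le1.05\|f\|_2$ and
\[
|\tilde f_i-f_i|\le0.05\,\eps T\le0.05\,\eps\|f\|_2\qquad\text{for every shortlisted $i$,}
\]
which gives the tail guarantee.
An $\eps$-heavy hitter has $f_i\ge\eps\|f\|_2/\sqrt{1+\eps^2}\ge0.7\,\eps\|f\|_2$.
It is therefore large and shortlisted, and it is output because $0.7-0.05>0.6\cdot1.05$.
Conversely, every item that is output has $f_i\ge(0.6\cdot0.95-0.05)\,\eps\|f\|_2>\frac\eps2\|f\|_2$, so it is an $\frac\eps2$-heavy hitter.
\end{proof}

The last paragraph shows that the theorem also holds if heaviness is defined by $f_i\ge\eps\|f\|_2$.
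Moreover, since every large item is shortlisted, setting $\tilde f_i=0$ off the shortlist gives the tail guarantee for all $i\in[n]$ simultaneously.

\section{Conclusion}

A dominant item in the $\ell_2$ sense can be found by repeated majority votes on the bits of a random label, timed by a counter that the item itself drives.
A single event, that the noise is small on every interval, ensures that the clock is accurate, that the votes come out correctly, and that only one item remains at the end.
The factor $\log\eps^{-1}$ in Theorem~\ref{thm:main} arises only in the reduction of Section~\ref{sec:complete}, and our argument does not address whether it can be removed.

\begin{thebibliography}{99}

\bibitem{AMS}
N.~Alon, Y.~Matias, and M.~Szegedy.
\newblock The space complexity of approximating the frequency moments.
\newblock {\em J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

\bibitem{BM}
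R.~S. Boyer and J.~S. Moore.
\newblock {MJRTY}: A fast majority vote algorithm.
\newblock In {\em Automated Reasoning: Essays in Honor of Woody Bledsoe}, pages 105--118, 1991.

\bibitem{BGW}
M.~Braverman, S.~Garg, and D.~P. Woodruff.
\newblock The coin problem with applications to data streams.
\newblock In {\em Proc. FOCS}, 2020.

\bibitem{BPTree}
V.~Braverman, S.~R. Chestnut, N.~Ivkin, J.~Nelson, Z.~Wang, and D.~P. Woodruff.
\newblock {BPTree}: an $\ell_2$ heavy hitters algorithm using constant memory.
\newblock In {\em Proc. PODS}, pages 361--376, 2017. arXiv:1603.00759.

\bibitem{BCIW}
V.~Braverman, S.~R. Chestnut, N.~Ivkin, and D.~P. Woodruff.
\newblock Beating {CountSketch} for heavy hitters in insertion streams.
\newblock In {\em Proc. STOC}, 2016. arXiv:1511.00661.

\bibitem{CCF}
M.~Charikar, K.~Chen, and M.~Farach-Colton.
\newblock Finding frequent items in data streams.
\newblock {\em Theor. Comput. Sci.}, 312(1):3--15, 2004.

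\bibitem{Die}
M.~Dietzfelbinger.
\newblock Universal hashing and $k$-wise independent random variables via integer arithmetic without primes.
\newblock In {\em Proc. STACS}, 1996.

\bibitem{IPW}
P.~Indyk, E.~Price, and D.~P. Woodruff.
\newblock On the power of adaptivity in sparse recovery.
\newblock In {\em Proc. FOCS}, pages 285--294, 2011.

\bibitem{MG}
J.~Misra and D.~Gries.
\newblock Finding repeated elements.
\newblock {\em Sci. Comput. Program.}, 2(2):143--152, 1982.

\bibitem{Mor}
F.~M\'oricz.
\newblock Moment inequalities and the strong laws of large numbers.
\newblock {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 35:299--314, 1976.

\bibitem{Nar}
S.~Narayanan.
\newblock Pairwise independent random walks can be slightly unbounded.
\newblock arXiv:1807.04910, 2018.

\bibitem{VY}
S.~Velusamy and H.~Yu.
\newblock Optimally detecting uniformly-distributed $\ell_2$ heavy hitters in data streams.
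\newblock arXiv:2509.07286, 2025.

\bibitem{Zwi}
U.~Zwick.
\newblock Simple analyses of linear probing hashing with full and limited randomness.
\newblock arXiv:2612.18996, 2026.

\end{thebibliography}

\appendix

\section{Exactly uniform labels in constant time}\label{app:hash}

We recall the construction of~\cite{Die}, which needs only integer arithmetic.
To obtain $\ell$-wise independent labels of $R=O(w)$ bits, let $u=\binom\ell2w$, choose a uniformly random polynomial $P$ of degree less than $\ell$ over $\Z/2^{u+R}\Z$, and label $x$ with the top $R$ bits of $P(x)$.
For constant $\ell$ this takes $O(1)$ words and $O(1)$ time.

For distinct $x_1,\ldots,x_\ell\in[n]$, the vector $(P(x_1),\ldots,P(x_\ell))$ is uniform on the image of the Vandermonde matrix $V$ modulo $2^{u+R}$.
This image is a group, and it contains $(\det V)\,y=V\operatorname{adj}(V)\,y$ for every integer vector $y$.
Since $0<|\det V|\le2^u$ and odd numbers are invertible modulo $2^{u+R}$, it also contains every vector $2^uy$.
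Adding $2^uy$ shifts the $\ell$ labels by $y$ modulo $2^R$.
Their joint distribution is thus invariant under all shifts, and so it is uniform.

\end{document}
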